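# Limits on Estimating Causal Cell-Cell Communication from One Tissue When Cells Differ

Claude

*Autonomous unpublished manuscript*

**Abstract.** CASPER identifies the effect of ligand exposure under a latent spatial confounder by assuming that all cells share their coefficients and error variances. We ask how far these assumptions can be relaxed, keeping the Gaussian model and its known spatial covariance. On CASPER's receiver graph, identifiability survives when every parameter is cell-specific, provided that no exposure loading is zero. Estimation from one tissue is more demanding. We consider constant causal effects, nuisance parameters that satisfy an average moment bound, and neighbor graphs of subexponential growth, such as those of grids and uniformly scattered cells. If the confounder's loadings on exposure and outcome have standard deviations across the $n$ cells of at most $n^{-x}$ and $n^{-y}$, the minimax error is $n^{-\min(1/2,\,x+y)+o(1)}$. We also classify all 64 ways of letting the three loadings and three error variances vary. The root-$n$ rate holds unless both of those loadings vary. If both vary and the exposure error variance is constant, uniformly consistent estimation is possible, but at no polynomial rate. If that variance also varies, effects of opposite signs cannot be distinguished in the worst case. Finally, on tissues made of separate copies of a fixed nest of cells, arbitrarily small variation in all six quantities forces an error of at least a negative power of $\log n$.

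**Keywords.** Incidental parameters; Markov random fields; Minimax lower bounds; Spatial confounding; Spatial transcriptomics.

## 1 Introduction

Cells of one annotated type need not respond equally to their surroundings. An inflammatory niche may strongly activate a pathway in one receiver and barely affect its neighbor. Its influence on ligand exposure also varies, because receivers lie at different distances from the senders. We ask whether a causal effect of exposure can still be learned when each cell is measured only once.

Ni (2026) introduced CASPER, a structural equation model (SEM) in which a Gaussian Markov random field confounds ligand exposure, receptor expression, and pathway activity. Proposition 1 of that paper proves identifiability with a known spatial covariance, constant coefficients, and homoskedastic errors. Other finite-dimensional models of spatial confounding have similar identifiability results (Schnell and Papadogeorgou, 2020; Tang et al., 2026). Consistency and minimax rates have been studied under infill sampling, where smoothness is decisive (Gilbert et al., 2025; Datta and Stein, 2025; Huang, 2026). Huang also shows that identification fails at a fixed resolution when the residual spectrum is unknown. Our interest is in a model that is identified and has a known spatial covariance, but whose loadings and variances change across cells. Spatially varying loadings are familiar in geostatistics (Gelfand et al., 2004). Here they are incidental parameters in the sense of Neyman and Scott (1948).

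We give an estimator whose error, beyond sampling noise, is at most a constant times the product of the variation in two loadings. A lower bound shows that the resulting exponent cannot be improved. We then determine which parameters must be constant for root-$n$ estimation, and which for consistency. An explicit example shows that identifiability can hold while one tissue says nothing about the sign of the effect. Hennig (2021) discusses this kind of gap in other models.

Several ideas come from earlier work. Errors of product form, and lower bounds for them, are known in semiparametric estimation (Robins et al., 2009; Balakrishnan et al., 2023). Wang and Tchetgen Tchetgen (2018) show that either of two homogeneity conditions suffices in an instrumental-variable model. Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011). On a connected tissue, the moments of an entire dependent field must be matched. We construct such fields and compare their likelihoods through a zero-free region, following Dobrushin (1996) and Barvinok (2016).

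## 2 Method

**The receiver graph.** Let $\mathbf A$ be the symmetric, nonnegative weight matrix of a known graph on $n$ receivers, with weighted degree matrix $\mathbf D$. For a fixed $\kappa>0$, put $\mathbf Q=\mathbf D-\mathbf A+\kappa\mathbf I$ and $\mathbf C=\mathbf Q^{-1}$. The latent field is $\mathbf U\sim\mathcal N(\mathbf 0,\mathbf C)$. We use two conditions as $n\to\infty$.

- **(G1)** For constants $\Lambda,\rho>0$, we have $\mathbf Q\preceq\Lambda\mathbf I$, and the graph contains at least $\rho n$ vertex-disjoint edges of weight at least $\rho$.
- **(G2)** For each fixed $r$, the largest ball of radius $r\log n$ in graph distance contains $n^{o(1)}$ cells.

CASPER's Gaussian-weighted nearest-neighbor graph satisfies (G1) for every configuration of distinct points in the plane. It satisfies (G2) on regular and jittered grids and, with probability tending to one, for uniform locations in a square (Appendix A).

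**The cell-specific SEM.** The structural equations are

$$
\begin{aligned}
X_i&=a_iU_i+\epsilon_{Xi},\\
Z_i&=b_iU_i+\epsilon_{Zi},\\
Y_i&=\beta X_i+\beta_Z Z_i+c_iU_i+\epsilon_{Yi}.
\end{aligned}\tag{1}
$$

Here $X_i$ is exposure, $Z_i$ is receptor expression, and $Y_i$ is pathway activity. The errors are centered normal variables, independent of each other and of $\mathbf U$, with positive standard deviations $\sigma_{Xi},\sigma_{Zi},\sigma_{Yi}$. The target is $\beta$. The nuisance parameters of cell $i$ are

$$\vartheta_i=(a_i,b_i,c_i,\sigma_{Xi},\sigma_{Zi},\sigma_{Yi}).$$

CASPER is the case in which $\vartheta_i$ does not depend on $i$.

**Identifiability.** No parameter has to be constant for the joint distribution to determine the effect.

**Proposition 1 (Cell-Specific Identifiability).** *Suppose that every connected component has at least three cells and that every $a_i$ is nonzero, with $a_i>0$ at the first cell of each component. Then the joint distribution of $(\mathbf X,\mathbf Z,\mathbf Y)$ determines all parameters of (1), even if $\beta$ and $\beta_Z$ also depend on the cell.*

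The components of CASPER's eight-neighbor graph have at least nine cells. The proof, in Appendix A, is the classical triad argument of factor analysis (Anderson and Rubin, 1956). It uses covariances between particular cells, which one tissue does not reveal.

## 3 Estimation from One Tissue

Let $\Theta_n$ be the set of parameter arrays with $|\beta|,|\beta_Z|\le1$ and

$$
\frac1n\sum_{i=1}^n\Big\{e^{\|\vartheta_i\|_\infty}+|\log\sigma_{Xi}|+|\log\sigma_{Zi}|+|\log\sigma_{Yi}|\Big\}\le B.\tag{2}
$$

Throughout, $B$ is a fixed constant that is sufficiently large in terms of $\kappa$ and $\Lambda$. The bound prevents a few cells from dominating and keeps the typical error variance away from zero.

Fix the disjoint pairs $(i,j)$ supplied by (G1), and write $\operatorname{av}$ for the average over them. Define

$$
\langle\mathbf f,\mathbf g\rangle=\operatorname{av}\left\{\frac{f_ig_i}{C_{ii}}+\frac{f_jg_j}{C_{jj}}-\frac{f_ig_j+f_jg_i}{C_{ij}}\right\}.
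$$

Solve the two linear equations

$$
\langle\mathbf X,\mathbf Y-\beta\mathbf X-\beta_Z\mathbf Z\rangle=0,\qquad
\langle\mathbf Z,\mathbf Y-\beta\mathbf X-\beta_Z\mathbf Z\rangle=0.
$$

Let $\widehat\beta$ be the solution for $\beta$, truncated to $[-1,1]$, or zero if the system is singular.

**Proposition 2 (Product Bound).** *Under (G1), uniformly over $\Theta_n$,*

$$
\mathbb E|\widehat\beta-\beta|=O(n^{-1/2}+r_ar_c),\qquad
r_a^2=\operatorname{av}(a_i-a_j)^2,\quad r_c^2=\operatorname{av}(c_i-c_j)^2.
$$

Writing $\odot$ for the entrywise product, the reason is the identity

$$
\mathbb E\langle\mathbf a\odot\mathbf U,\mathbf c\odot\mathbf U\rangle=\operatorname{av}(a_i-a_j)(c_i-c_j).\tag{3}
$$

The confounder cancels if either loading agrees within pairs, whatever the error variances are. Appendix B gives the proof.

## 4 Minimax Limits

For a set $\Theta$ of parameter arrays, let

$$\mathcal R(\Theta)=\inf_{\widetilde\beta}\sup_{\Theta}\mathbb E|\widetilde\beta-\beta|.$$

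The infimum is over all estimators based on the graph and one realization of (1).

### 4.1 The Cost of Varying Loadings

Let $\operatorname{sd}(\mathbf a)$ be the empirical standard deviation of $a_1,\dots,a_n$.

**Theorem 1 (Sharp Exponent).** *Assume (G1) and (G2), and fix $x,y\ge0$. Let $\Theta_n(x,y)$ consist of the arrays in $\Theta_n$ with $\operatorname{sd}(\mathbf a)\le n^{-x}$ and $\operatorname{sd}(\mathbf c)\le n^{-y}$. Then*

$$
\mathcal R\{\Theta_n(x,y)\}=n^{-\min(1/2,\;x+y)+o(1)},
$$

*and $\widehat\beta$ attains this rate. The same holds if the errors are also required to be homoskedastic and all $a_i,c_i$ to be positive.*

The lower bound holds on every sequence of graphs satisfying the two conditions. For any fixed $K$, we construct positive, slightly dependent random loadings that reproduce the first $K$ joint moments of an added white noise. White noise shared by exposure and outcome is precisely what CASPER reads as a causal effect.

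The construction compares $\beta=0$ with $\beta>0$. It therefore also limits every selection rule, including a threshold on the posterior inclusion probability. The proof is in Appendix C.

### 4.2 Which Parameters Must Be Constant

For $\mathcal V\subseteq\{a,b,c,\sigma_X,\sigma_Z,\sigma_Y\}$, let $\Theta_n(\mathcal V)$ consist of the arrays in $\Theta_n$ whose nuisance parameters outside $\mathcal V$ are constant across cells.

**Theorem 2 (Three Regimes).** *Assume (G1), and write $\mathcal R_n=\mathcal R\{\Theta_n(\mathcal V)\}$.*

1. *If $a\notin\mathcal V$ or $c\notin\mathcal V$, then $\mathcal R_n\asymp n^{-1/2}$.*
2. *If $a,c\in\mathcal V$ and $\sigma_X\notin\mathcal V$, then $\mathcal R_n=O\{(\log n)^{-1/4}\}$. If (G2) also holds, then $n^\varepsilon\mathcal R_n\to\infty$ for every $\varepsilon>0$.*
3. *If $a,c,\sigma_X\in\mathcal V$, then $\mathcal R_n\to1$, the worst-case error of always reporting zero.*

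The third regime comes from an exact example. Let $\mathbf U^+,\mathbf U^-\sim\mathcal N(\mathbf 0,\mathbf C)$ and $\mathbf W^+,\mathbf W^-,\boldsymbol\xi,\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I)$ be independent. Set

$$
\begin{aligned}
\mathbf X&=\mathbf W^+\odot\mathbf U^++\mathbf W^-\odot\mathbf U^-,\\
\mathbf Y&=\mathbf W^+\odot\mathbf U^+-\mathbf W^-\odot\mathbf U^-+\boldsymbol\xi.
\end{aligned}\tag{4}
$$

Conditioning in two ways gives two instances of (1), each with $b_i=\beta_Z=0$ and $\sigma_{Zi}=\sigma_{Yi}=1$.

| Condition on | Field | $a_i$ | $c_i$ | $\epsilon_{Xi}$ | $\sigma_{Xi}$ | $\beta$ |
|---|---|---|---|---|---|---|
| $\mathbf U^+,\mathbf W^-$ | $\mathbf U^-$ | $W_i^-$ | $-2W_i^-$ | $U_i^+W_i^+$ | $\lvert U_i^+\rvert$ | $+1$ |
| $\mathbf U^-,\mathbf W^+$ | $\mathbf U^+$ | $W_i^+$ | $2W_i^+$ | $U_i^-W_i^-$ | $\lvert U_i^-\rvert$ | $-1$ |

The same data can thus be read as activation or as inhibition. In both readings, the field has exactly the assumed covariance and the errors are independent and Gaussian. On CASPER's graph, Proposition 1 applies almost surely to both, up to its sign convention. Appendix D completes the proof of Theorem 2.

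### 4.3 Arbitrarily Small Departures

The lower bound in Theorem 1 uses weak loadings. Example (4) uses loadings of both signs and some small exposure variances. Both use a receptor that carries no information about the field. On tissues made of separate nests of cells, none of these features is needed to rule out polynomial rates.

**Theorem 3 (Local Instability).** *Let the graph consist of $n/m$ disjoint copies of a fixed connected weighted graph on $m$ cells. Fix any CASPER parameter $(\beta^*,\beta_Z^*,\vartheta^*)$ with positive error variances, and any $\eta>0$. Let $\Theta_n^*$ consist of the arrays in which $\beta$, $\beta_Z$, and every entry of every $\vartheta_i$ lie within $\eta$ of these values. There is a constant $M$, depending only on the fixed graph and $\kappa$, such that*

$$\mathcal R(\Theta_n^*)\ge(\log n)^{-M}\quad\text{for all sufficiently large }n.$$

Appendix E shows that the derivative of the distribution with respect to $\beta$ is a finite combination of higher derivatives with respect to the loadings and variances. Ho and Nguyen (2016) use differential identities of this kind to obtain slow rates for Gaussian mixtures. We derive ours from Hilbert's Nullstellensatz.

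## 5 Discussion

CASPER's two constancy assumptions play different roles. Homoskedasticity can be dropped at no cost in rate. Heteroskedastic errors produced the largest bias among the departures simulated by Ni (2026), but Proposition 2 shows that they are not an obstacle to estimation in themselves. Variation in the loadings has a statistical cost, determined by the product of two standard deviations. Once those two loadings vary freely, a constant exposure variance is what preserves consistency.

The results leave two gaps. We have not determined the exact order of the risk in the second regime of Theorem 2. We also do not know whether consistent estimation is possible in the setting of Theorem 3, or whether that theorem extends to large connected graphs. All of our bounds concern worst-case error, and they do not show that any particular fitted effect is wrong.

# Supplementary Material

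## A Preliminaries and Proof of Proposition 1

**The covariance.** When $\mathbf Q\preceq\Lambda\mathbf I$, the matrix $\mathbf P=\mathbf I-\mathbf Q/\Lambda$ is positive semidefinite, with nonnegative entries and row sums $1-\kappa/\Lambda$. Hence $\mathbf C=\Lambda^{-1}\sum_{r\ge0}\mathbf P^r$. Its entries are positive within components and zero between them, and

$$
\Lambda^{-1}\mathbf I\preceq\mathbf C\preceq\kappa^{-1}\mathbf I,\qquad
\sum_jC_{ij}=\kappa^{-1},\qquad C_{ij}\ge A_{ij}/\Lambda^2\quad(i\ne j).\tag{5}
$$

**Proof of Proposition 1.** For distinct cells in one component, $\operatorname{Cov}(X_i,X_j)/C_{ij}=a_ia_j$. Three such cells give $a_i^2=(a_ia_j)(a_ia_k)/(a_ja_k)$. The sign convention then determines every $a_i$.

Put $d_i=\beta_ia_i+\beta_{Zi}b_i+c_i$. For another cell $j$ in the same component,

$$\operatorname{Cov}(Z_i,X_j)=b_ia_jC_{ij},\qquad \operatorname{Cov}(Y_i,X_j)=d_ia_jC_{ij}.$$

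These determine $b_i$ and $d_i$. Subtracting $C_{ii}(a_i,b_i,d_i)^\top(a_i,b_i,d_i)$ from the covariance matrix of cell $i$ leaves the covariance matrix of

$$(\epsilon_{Xi},\ \epsilon_{Zi},\ \beta_i\epsilon_{Xi}+\beta_{Zi}\epsilon_{Zi}+\epsilon_{Yi}).$$

This determines both effects and all three variances. Finally, $d_i$ gives $c_i$. ∎

**The graph conditions.** For distinct planar points, a point $p$ is among the $k$ nearest neighbors of at most $6k$ others. Otherwise, a half-open $60^\circ$ sector at $p$ would contain $k+1$ of them. The farthest of these would be strictly closer to the remaining $k$ than to $p$, a contradiction. Degrees are therefore at most $7k$, and we may take $\Lambda=14k+\kappa$.

CASPER's bandwidth is the median neighbor distance. At least $nk/4$ edges are no longer than this, so their Gaussian weights exceed an absolute constant. Greedy selection gives at least $n/56$ disjoint ones, proving (G1).

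On regular and boundedly jittered grids, balls grow at most quadratically. For uniform points in the unit square, binomial tail bounds give two facts with probability tending to one. All edges have length $O(\sqrt{\log n/n})$, and every disc of radius $\log^2n/\sqrt n$ centered at a cell contains $O(\log^4n)$ cells. Together they give (G2).

**A variance bound.** Let $e$ range over disjoint sets of at most two cells. Let $g_e$ be a square-integrable function of $\mathbf U$ on $e$ and of independent Gaussian noise attached to those cells. Then

$$
\operatorname{Var}\Big(\sum_eg_e\Big)\le(1+2\Lambda/\kappa)\sum_e\operatorname{Var}(g_e).\tag{6}
$$

Indeed, the absolute correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960). For distinct $e$ and $f$, this is at most $\Lambda\sum_{i\in e,j\in f}C_{ij}$ by (5). The sum over $f$ is at most $2\Lambda/\kappa$, which gives (6).

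**Two priors.** We use Le Cam's bound in the following form. Suppose that two priors on $\Theta$ have $\beta=\beta_0$ and $\beta=\beta_1$, and that their marginal data distributions have total variation distance $t$. Then

$$\mathcal R(\Theta)\ge|\beta_1-\beta_0|(1-t)/2.\tag{7}$$

## B Proof of Proposition 2

Let $\widehat{\mathbf M}$ be the $2\times2$ matrix of brackets of $\mathbf X$ and $\mathbf Z$. Let $\widehat{\mathbf g}$ contain their brackets with $\mathbf c\odot\mathbf U+\boldsymbol\epsilon_Y$. Before truncation, the estimation error is $\widehat{\mathbf M}^{-1}\widehat{\mathbf g}$.

Write $[\mathbf a,\mathbf c]$ for the right side of (3). The expectations of $\widehat{\mathbf M}$ and $\widehat{\mathbf g}$ are

$$
\mathbf M=\begin{pmatrix}d_X+[\mathbf a,\mathbf a]&[\mathbf a,\mathbf b]\\ [\mathbf a,\mathbf b]&d_Z+[\mathbf b,\mathbf b]\end{pmatrix},\qquad
\mathbf g=\begin{pmatrix}[\mathbf a,\mathbf c]\\ [\mathbf b,\mathbf c]\end{pmatrix},
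$$

where $d_X=\operatorname{av}(\sigma_{Xi}^2/C_{ii}+\sigma_{Xj}^2/C_{jj})$, and $d_Z$ is defined likewise.

By (2) and (5), all entries are bounded. Jensen's inequality gives $d_X,d_Z\ge2\kappa e^{-B/\rho}$. Since $\mathbf M$ is $\operatorname{diag}(d_X,d_Z)$ plus a Gram matrix, its smallest eigenvalue has the same lower bound. By Cauchy–Schwarz,

$$
(\mathbf M^{-1}\mathbf g)_1=\frac{M_{22}[\mathbf a,\mathbf c]-[\mathbf a,\mathbf b][\mathbf b,\mathbf c]}{\det\mathbf M}=O(r_ar_c).
$$

By (2), (5), and (6), each entry of $\widehat{\mathbf M}$ and $\widehat{\mathbf g}$ has variance $O(1/n)$. Outside an event of probability $O(1/n)$, the norm $\|\widehat{\mathbf M}-\mathbf M\|$ is at most half the smallest eigenvalue of $\mathbf M$. In that case

$$\widehat{\mathbf M}^{-1}\widehat{\mathbf g}-\mathbf M^{-1}\mathbf g=O(\|\widehat{\mathbf M}-\mathbf M\|+\|\widehat{\mathbf g}-\mathbf g\|).$$

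On the exceptional event, the error is at most two. Taking expectations completes the proof. ∎

## C Proof of Theorem 1

The upper bound follows from Proposition 2, because $r_a^2\le2\operatorname{sd}(\mathbf a)^2/\rho$ and likewise for $\mathbf c$.

For the lower bound of order $n^{-1/2}$, take $a_i=c_i=1$, $b_i=\beta_Z=0$, and unit variances. Even with $\mathbf U$ observed, the Kullback–Leibler divergence between $\beta=0$ and $\beta=\delta$ is at most $n\delta^2(1+1/\kappa)/2$. Apply Pinsker's inequality and (7), with $\delta$ a small multiple of $n^{-1/2}$.

It remains to prove a lower bound of order $n^{-x-y-4\varepsilon}$ for each fixed $\varepsilon>0$. Fix an integer $K>2/\varepsilon$ and put $\tau=n^{-\varepsilon}$. Constants below may depend on $K$. For a multi-index $\nu$, write $\mathbf U^\nu=\prod_iU_i^{\nu_i}$.

**Reduction to finite range.** Let $R=\lceil2(\Lambda/\kappa)\log n\rceil$ and

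$$\mathbf C'=\Lambda^{-1}\sum_{r=0}^R\mathbf P^r=\mathbf C(\mathbf I-\mathbf P^{R+1}).$$

Since $\|\mathbf P^{R+1}\|\le n^{-2}$, the divergence between $\mathcal N(\mathbf 0,\mathbf C')$ and $\mathcal N(\mathbf 0,\mathbf C)$ is $O(n^{-3})$. We may therefore take $\mathbf U\sim\mathcal N(\mathbf 0,\mathbf C')$, at a cost of $o(1)$ in total variation.

The entries of $\mathbf C'$ are nonnegative and vanish beyond graph distance $R$. Its diagonal entries lie in $[1/\Lambda,1/\kappa]$.

**The first loading field.** Let $\mathcal B_k$ be the ball of radius $KR$ about cell $k$. Put $m=\max_k|\mathcal B_k|$, which is $n^{o(1)}$ by (G2), and $h=1/(m\log n)$. Let $\boldsymbol\zeta^1,\dots,\boldsymbol\zeta^n$ be independent, with $\boldsymbol\zeta^k$ uniform on $[-1,1]^{\mathcal B_k}$ and zero outside $\mathcal B_k$. Define

$$
\mathbf L=\mathbf 1+h\sum_k\boldsymbol\zeta^k,\qquad \mathbf S=\mathbf L\odot\mathbf U+\tau\mathbf W,
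$$

where $\mathbf W$ is standard normal and $\mathbf L,\mathbf U,\mathbf W$ are independent. The coordinates of $\mathbf L$ are independent, and $|L_i-1|\le1/\log n$.

We will find a second loading field $\widetilde{\mathbf L}$ such that $\widetilde{\mathbf S}=\widetilde{\mathbf L}\odot\mathbf U$ has the same moments as $\mathbf S$ through degree $K$.

**The required moments.** For $|\nu|\le K$,

$$
\mathbb E\mathbf S^\nu=\sum_{2\pi\le\nu}\binom{\nu}{2\pi}\tau^{2|\pi|}\,
\mathbb E\mathbf W^{2\pi}\;\mathbb E\mathbf L^{\nu-2\pi}\;\mathbb E\mathbf U^{\nu-2\pi}.\tag{8}
$$

Wick's formula writes a Gaussian moment as a sum, over pairings, of products of covariances. Here all its terms are nonnegative. Keeping only the pairings that contain $\pi_i$ prescribed pairs at each cell $i$ gives

$$0\le\mathbb E\mathbf U^{\nu-2\pi}\le\Lambda^{|\pi|}\,\mathbb E\mathbf U^\nu.\tag{9}$$

Link two cells when their distance is at most $R$. If the support of $\nu$ is connected by such links, define

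$$
\mu(\nu)=\begin{cases}\mathbb E\mathbf S^\nu/\mathbb E\mathbf U^\nu,&\mathbb E\mathbf U^\nu>0,\\ \mathbb E\mathbf L^\nu,&\mathbb E\mathbf U^\nu=0.\end{cases}
$$

In the second case, (8) and (9) show that $\mathbb E\mathbf S^\nu=0$. Extend $\mu$ multiplicatively over the linked components of the support, with $\mu(0)=1$. The moments of $\mathbf S$, $\mathbf U$, and $\mathbf L$ also factor over these components. Hence, for all $|\nu|\le K$,

$$
\mu(\nu)\,\mathbb E\mathbf U^\nu=\mathbb E\mathbf S^\nu,\qquad
\mu(\nu)=\mathbb E\mathbf L^\nu+O(\tau^2).\tag{10}
$$

**Realizing these moments.** Apply the moment–cumulant formula to the numbers $\mu(\nu)$. The resulting formal cumulants differ from those of $\mathbf L$ by amounts $D_\nu=O(\tau^2)$. By multiplicativity, both sets of cumulants vanish on disconnected supports.

Assign each $\nu$ with connected support and $1\le|\nu|\le K$ to the first cell $k$ in its support. That support lies in $\mathcal B_k$.

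For each $k$, add $h^{-|\nu|}D_\nu$ to the $\nu$th cumulant of $\boldsymbol\zeta^k$ whenever $\nu$ is assigned to $k$. Leave the other cumulants unchanged. The new cumulants define a formal expectation $E_k$ on polynomials of degree at most $K$. It changes each moment by

$$O(\tau^2h^{-K})=n^{-2\varepsilon+o(1)}.$$

Let $p_\nu$ be the product Legendre polynomials, orthonormal for the uniform distribution on $[-1,1]^{\mathcal B_k}$. Consider the function

$$1+\sum_{1\le|\nu|\le K}E_k(p_\nu)\,p_\nu.$$

Each $p_\nu$ in the sum has mean zero under the uniform distribution, involves at most $K$ variables, and has bounded coefficients. There are at most $(m+1)^K=n^{o(1)}$ terms, so the function is uniformly $1+o(1)$. For large $n$ it is therefore a probability density relative to the uniform distribution. By orthonormality, its moments through degree $K$ agree with $E_k$.

Draw $\widetilde{\boldsymbol\zeta}^k$ from these densities, independently of each other and of $\mathbf U$, and set $\widetilde{\mathbf L}=\mathbf 1+h\sum_k\widetilde{\boldsymbol\zeta}^k$. Cumulants add over independent summands, so $\mathbb E\widetilde{\mathbf L}^\nu=\mu(\nu)$ for $|\nu|\le K$. By (10), $\mathbf S$ and $\widetilde{\mathbf S}$ have the same moments through degree $K$. We again have $|\widetilde L_i-1|\le1/\log n$.

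**From moments to total variation.** Let $\mathbf G$ be an independent standard normal vector, and let $0<\eta\le2n^{-\varepsilon}$. We claim that

$$\operatorname{TV}(\eta\mathbf S+\mathbf G,\ \eta\widetilde{\mathbf S}+\mathbf G)\to0.\tag{11}$$

In this step, call two cells adjacent when their distance is at most $2KR$. For either field, the restrictions to two sets with no adjacency between them are independent. Let $\Delta=n^{o(1)}$ bound the size of a ball of radius $2KR$.

Fix $\mathbf w\in\mathbb R^n$ with $\|\mathbf w\|_\infty\le\log n$. For complex $z$ with $|z|\le n^{-\varepsilon/2}$ and a set $V$ of cells, put

$$
g_i=\exp(zw_iS_i-z^2S_i^2/2)-1,\qquad f_V(z)=\mathbb E\prod_{i\in V}(1+g_i).
$$

Write $f$ when $V$ is the whole tissue. Then $f(\eta)$ is the density of $\eta\mathbf S+\mathbf G$ relative to that of $\mathbf G$, evaluated at $\mathbf w$.

Each $S_i$ is a mixture of centered normal variables with bounded variances. The inequality $|e^u-1|\le|u|e^{|u|}$ and Cauchy–Schwarz give

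$$\chi:=\max_i\big\|\sup_z|g_i|\big\|_{L^\Delta}\le n^{-\varepsilon/2+o(1)}.$$

In particular, $\chi\le1/(8\Delta^3)$ for large $n$. Color the cells with $\Delta$ colors so that distinct adjacent cells have different colors. Variables of one color are independent. Hölder's inequality across the colors gives

$$\mathbb E\prod_{i\in F}\sup_z|g_i|\le\chi^{|F|}\quad\text{for every set }F.$$

This also shows that each $f_V$ is holomorphic.

We prove by induction on $|V|$ that $f_V\ne0$ and that, for $i\in V$,

$$|f_V/f_{V\setminus i}-1|\le1/(2\Delta).\tag{12}$$

Expand the product, and group the terms containing $g_i$ according to the connected component $F$ of $i$. Let $\overline F$ consist of $F$ and all cells adjacent to it. By independence,

$$
f_V-f_{V\setminus i}=\sum_{\substack{F\subseteq V\text{ connected}\\ i\in F}}\mathbb E\Big(\prod_{j\in F}g_j\Big)f_{V\setminus\overline F}.
$$

The induction hypothesis gives

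$$|f_{V\setminus\overline F}/f_{V\setminus i}|\le\{1-1/(2\Delta)\}^{-\Delta|F|}\le2^{|F|}.$$

At most $\Delta^{2r}$ connected sets of size $r$ contain $i$, since each is traced by a walk around a spanning tree. The left side of (12) is thus at most $\sum_{r\ge1}(2\Delta^2\chi)^r\le1/(2\Delta)$. This completes the induction.

Adding the principal logarithms of $n$ successive ratios gives a holomorphic function $\log f$, with $\log f(0)=0$ and $|\log f|\le n$. The same holds for the function $\widetilde f$ built from $\widetilde{\mathbf S}$.

The coefficient of $z^r$ in $f$ is the expectation of a polynomial of degree $r$ in $\mathbf S$. Therefore $\log f-\log\widetilde f$ vanishes through order $K$ at zero. The Schwarz lemma gives

$$|\log f(\eta)-\log\widetilde f(\eta)|\le2n(2n^{-\varepsilon/2})^K\to0,$$

uniformly in $\mathbf w$. Both distributions give the cube $\|\mathbf w\|_\infty\le\log n$ probability tending to one. This proves (11).

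**The two hypotheses.** Put $\eta_a=n^{-x-\varepsilon}$ and $\eta_c=n^{-y-\varepsilon}$. Let $\mathbf G_1,\mathbf G_2,\mathbf Z$ be independent standard normal vectors. Compare

$$(\mathbf X,\mathbf Y)=(\eta_a\mathbf S+\mathbf G_1,\ \eta_c\mathbf S+\mathbf G_2)$$

with the same construction using $\widetilde{\mathbf S}$. Rotating the two coordinates in each cell reduces this comparison to (11), with $\eta^2=\eta_a^2+\eta_c^2$.

Given $\widetilde{\mathbf L}$, the construction using $\widetilde{\mathbf S}$ is model (1) with $\beta=0$, $\mathbf a=\eta_a\widetilde{\mathbf L}$, $\mathbf c=\eta_c\widetilde{\mathbf L}$, and unit variances.

In the construction using $\mathbf S$, condition on $\mathbf L$ and regress $\tau\eta_cW_i+G_{2i}$ on $\tau\eta_aW_i+G_{1i}$. This gives model (1) with

$$
\sigma_X^2=1+\tau^2\eta_a^2,\quad
\beta=\frac{\tau^2\eta_a\eta_c}{\sigma_X^2},\quad
\mathbf a=\eta_a\mathbf L,\quad
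\mathbf c=\frac{\eta_c\mathbf L}{\sigma_X^2},\quad
\sigma_Y^2=1+\frac{\tau^2\eta_c^2}{\sigma_X^2}.
$$

In both cases $b_i=\beta_Z=0$. For large $n$, every array lies in $\Theta_n(x,y)$, has homoskedastic errors, and has $a_i,c_i>0$. The effects differ by $\{1+o(1)\}n^{-x-y-4\varepsilon}$. Applying (7) completes the proof. ∎

## D Proof of Theorem 2

**Parts 1 and 3.** In part 1 we have $r_ar_c=0$, so Proposition 2 gives the upper bound. The comparison of constant parameters at the start of Appendix C gives the lower bound.

For part 3, each reading of (4) defines a prior on the parameters, and the two priors give the same data distribution. Under either prior, the $i$th summand of (2) is a function of one field coordinate and one independent normal variable. By (5), its second moment is bounded in terms of $\kappa$ and $\Lambda$.

For sufficiently large $B$, (6) and Chebyshev's inequality show that (2) holds with prior probability $1-O(1/n)$. Condition both priors on this event and apply (7). This gives $\mathcal R_n\ge1-O(1/n)$. The zero estimator gives $\mathcal R_n\le1$.

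The lower bound in part 2 follows from the construction in Appendix C with $x=y=0$, in which only $\mathbf a$ and $\mathbf c$ vary. It remains to construct an estimator for part 2. As in deconvolution with an unknown noise level (Butucea and Matias, 2005), we use trigonometric moments at slowly growing frequencies.

**Moment identities.** Write $s=\sigma_X^2$. By (2), it lies in a known interval $[s_0,s_1]\subset(0,\infty)$. Put

$$\alpha_i=a_i\sqrt{C_{ii}},\qquad\gamma_i=(c_i+\beta_Zb_i)\sqrt{C_{ii}},\qquad R_i=Y_i-\beta X_i.$$

Orient each pair $(i,j)$ and let $p=C_{ii}C_{jj}/C_{ij}^2$. By (5), $1\le p\le p_0$ for a known constant $p_0$.

For a trial variance $u\in[0,s_1]$ and a cutoff $T\ge1$, define the observable weight

$$w=p\int_0^Tt^{p-1}e^{ut^2/2}\cos(tX_j)\,dt.$$

With $v=\alpha_j^2+s-u$, define also

$$
\omega=e^{-vT^2/2},\qquad J=p\int_0^Tt^{p-1}e^{-vt^2/2}dt,\qquad H=\int_0^Tt^{p+1}e^{-vt^2/2}dt.
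$$

Integration by parts gives $J=T^p\omega+vH$. For centered, jointly normal $V$ and $X$,

$$
\begin{aligned}
\mathbb E(V^2\cos tX)&=\{\operatorname{Var}V-t^2\operatorname{Cov}(V,X)^2\}e^{-t^2\operatorname{Var}(X)/2},\\
\mathbb E(V\sin tX)&=t\operatorname{Cov}(V,X)e^{-t^2\operatorname{Var}(X)/2}.
\end{aligned}
$$

It follows that $\mathbb Ew=J$ and

$$\Xi:=\mathbb E(U_i^2w)/C_{ii}=J-\alpha_j^2H=T^p\omega+(s-u)H.$$

The errors of cell $i$ are independent of $(U_i,w)$, so

$$\mathbb E(X_i^2w)=sJ+\alpha_i^2\Xi,\qquad\mathbb E(R_iX_iw)=\alpha_i\gamma_i\Xi.\tag{13}$$

For $u\le s$, we have $\Xi\ge0$, $\omega\le1$, $H\le T^2J$, and $J\ge e^{-v/2}$. Jensen's inequality then gives $\operatorname{av}J\ge c_0$ for a constant $c_0>0$.

**The statistics.** Put $\lambda=T^{2p_0+3}$ and

$$
\begin{aligned}
\Psi(u)&=\operatorname{av}\{(X_i^2-u)w-\lambda e^{uT^2/2}\cos(TX_j)\},\\
I_u(\mathbf f)&=\operatorname{av}\{f_iX_iw+\lambda T^{-1}e^{uT^2/2}f_j\sin(TX_j)\}.
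\end{aligned}
$$

We use $T=T_1=(\log n)^{0.45}$ in $\Psi$ and $T=T_2=(\log n)^{0.3}$ in $I_u$. For both cutoffs, $T^{O(1)}e^{s_1T^2}=n^{o(1)}$. By (2) and (6), the statistics $\Psi(u)$, $I_u(\mathbf X)$, and $I_u(\mathbf Y)$ and their $u$-derivatives have variances at most $n^{-1+o(1)}$.

Apply the bound $\sup|\phi|\le|\phi(0)|+\int|\phi'|$ to the centered statistics, followed by Markov's inequality. With probability at least $1-n^{-1/4+o(1)}$, all three are within $n^{-1/4}$ of their means for every $u\in[0,s_1]$. We work on this event.

**Estimating the exposure variance.** By (13),

$$\mathbb E\Psi(u)=\operatorname{av}\{(s-u)J+\alpha_i^2\Xi-\lambda\omega\}.$$

At $u=s$, the inequalities $\alpha_i^2T^p\omega\le\alpha_i^4T^{2p}/\lambda+\lambda\omega^2$ and $\omega\le1$ bound this from above by a constant times $T_1^{-3}$.

Put $\delta=(4p_0+12)T_1^{-2}\log T_1$. For $u\le s-\delta$, we have $\lambda\omega\le T_1^{-3}$. For large $n$, it follows that

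$$\mathbb E\Psi(u)\ge c_0\delta-T_1^{-3}>2T_1^{-2}.$$

Let $\widehat s$ be the smallest $u\in[0,s_1]$ with $\Psi(u)\le T_1^{-2}$, or zero if there is none. The two bounds give $s-\delta\le\widehat s\le s$.

**Estimating the effect.** Now take $T=T_2$ and a fixed $u\in[s-\delta,s]$. Put $\Omega=\operatorname{av}(J+\lambda\omega)\ge c_0$. The moment identities give

$$
\mathbb EI_u(\mathbf X)\ge s_0\Omega,\qquad
\mathbb EI_u(\mathbf R)=\operatorname{av}(\alpha_i\gamma_i\Xi+\lambda\alpha_j\gamma_j\omega).
$$

For large $T$,

$$
\Xi\le(T^{-1}+\delta T^2)(J+\lambda\omega),\qquad
\lambda|\alpha_j|\omega\le\frac{\log T}{T}\lambda\omega+\frac1T.
$$

The second inequality is immediate when $|\alpha_j|\le T^{-1}\log T$. Otherwise it follows from $|\alpha_j|e^{-\alpha_j^2T^2/2}\le T^{-1}(\log T)e^{-(\log T)^2/2}$.

Apply these inequalities to the pairs whose parameters are all at most $\log^2T$ in absolute value. By (2), the remaining pairs contribute at most $T^{O(1)}e^{-(\log T)^2/2}=O(1/T)$. Hence

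$$|\mathbb EI_u(\mathbf R)|=O\{(T^{-1}+\delta T^2)\log^4T\}\,\Omega,$$

uniformly over these $u$. Since $I_u(\mathbf Y)=\beta I_u(\mathbf X)+I_u(\mathbf R)$, we obtain

$$
\frac{I_{\widehat s}(\mathbf Y)}{I_{\widehat s}(\mathbf X)}-\beta=O\{(\log n)^{-0.3}(\log\log n)^5\}.
$$

Truncate the ratio to $[-1,1]$, and set it to zero if it is undefined. The exceptional event then contributes at most $n^{-1/4+o(1)}$ to the risk, which proves part 2. ∎

## E Proof of Theorem 3

Replacing $\mathbf Y$ by $\mathbf Y-\beta^*\mathbf X-\beta_Z^*\mathbf Z$, we may assume that $\beta^*=\beta_Z^*=0$. We keep $\beta_Z=0$.

One nest has $d=3m$ measurements. Let $\ell,v\in\mathbb R^d$ collect their loadings and error variances. Let $\overline{\mathbf U}$ repeat each coordinate of the field three times. Its covariance $\overline{\mathbf C}$ has positive entries because the nest is connected. At $\beta=0$, the characteristic function of the nest is

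$$
F(t)=G(\ell,t)\exp\Big(-\tfrac12\sum_jv_jt_j^2\Big),\qquad
G(\ell,t)=\exp\Big(-\tfrac12\sum_{j,k}\overline C_{jk}\ell_j\ell_kt_jt_k\Big).
$$

**Lemma.** *For every even polynomial $q(t)$, there is a differential operator $\mathcal P$ in $(\ell,v)$ such that $qF=\mathcal PF$. Its coefficients are polynomials that do not depend on $t$.*

*Proof.* Let $\mathcal E$ be the set of $\pi\in\{0,1\}^d$ with $|\pi|$ even. Each function $h_\nu=(\partial_\ell^\nu G)/G$ is a polynomial that is even in $t$. We can therefore write

$$h_\nu=\sum_{\pi\in\mathcal E}H_{\nu\pi}(\ell,z)\,t^\pi,\qquad z=(t_1^2,\dots,t_d^2),$$

with polynomial coefficients $H_{\nu\pi}$. We first show that the matrix $H$ has full column rank at every point $(\ell_0,z_0)\in\mathbb C^{2d}$.

Work in the even part of the algebra $\mathbb C[t]/(t_j^2-z_{0j}:j\le d)$. It is finite-dimensional, with basis $\{t^\pi:\pi\in\mathcal E\}$. There, $\ell\mapsto G(\ell,t)$ is an entire function with invertible values.

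Suppose that a linear functional annihilates every derivative of $G$ at $\ell_0$. By Taylor expansion it annihilates $G(\ell,t)$ for all $\ell$. It therefore annihilates

$$\partial_\ell^\pi G(0,t)=(-1)^{|\pi|/2}\,\mathbb E(\overline{\mathbf U}^\pi)\,t^\pi,\qquad\pi\in\mathcal E.$$

These moments are positive by Wick's formula, so the functional is zero. Thus the derivatives at $\ell_0$ span the algebra. Dividing by $G(\ell_0,t)$ shows that the $h_\nu$ also span it, which proves the rank claim.

The maximal minors of $H$ consequently have no common complex zero. By the Nullstellensatz, a finite polynomial combination of them equals one. By Cramer's rule, each minor times $t^\pi$ is a combination of the $h_\nu$ with coefficients in $\mathbb C[\ell,z]$. The same is then true of $t^\pi$ itself, and hence of every even polynomial.

Write $q=\sum_\nu k_\nu(\ell,z)h_\nu$, a finite sum. Since $t_j^2F=-2\partial_{v_j}F$, the operator $\mathcal P=\sum_\nu k_\nu(\ell,-2\partial_v)\partial_\ell^\nu$ has the required property. ∎

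**Matching moments within a nest.** Introducing an effect $\beta$ replaces each outcome $y_i$ by $y_i+\beta x_i$. Put $\mathcal L=\sum_ix_i\partial_{y_i}$. For a polynomial $\phi$ of the nest's data,

$$\mathbb E_\beta\phi=\mathbb E_0(e^{\beta\mathcal L}\phi).$$

The $\beta$-derivative of the characteristic function at zero is $F$ times a quadratic form in $t$, with coefficients polynomial in $(\ell,v)$. Apply the lemma to each monomial of this form, and then differentiate at $t=0$. This gives a single differential operator $\mathcal P$, with polynomial coefficients and some finite order $r$, such that

$$\mathbb E_0(\mathcal L\phi)=\mathcal P\,\mathbb E_0\phi\quad\text{for every polynomial }\phi.$$

The order $r$ depends only on $\overline{\mathbf C}$.

Fix a small closed cube $\mathcal K$ of admissible values of $(\ell,v)$, centered at the given parameter. Define the seminorm $\|\phi\|=\sup_{\mathcal K}|\mathbb E_0\phi|$. If $\phi$ has degree at most $K$, then $\mathbb E_0\phi$ is a polynomial of degree at most $K$ in $(\ell,v)$.

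Markov's polynomial inequality states that $\sup|P'|\le K^2\sup|P|$ on $[-1,1]$ when $P$ has degree at most $K$. Applying it coordinatewise gives

$$\|\mathcal L\phi\|\le K^{2r+1}\|\phi\|$$

for all sufficiently large $K$. Put $\delta=K^{-2r-1}/2$. Since $\mathcal L$ does not increase degree,

$$\sup_{\mathcal K}|\mathbb E_\delta\phi-\mathbb E_0\phi|\le(e^{1/2}-1)\|\phi\|.\tag{14}$$

Consider the vectors of moments through degree $K$ as $(\ell,v)$ ranges over $\mathcal K$, once with $\beta=0$ and once with $\beta=\delta$. Their convex hulls are compact. If they were disjoint, a separating polynomial would satisfy $\mathbb E_0\phi<0<\mathbb E_\delta\phi$ throughout $\mathcal K$. The left side of (14) would then exceed $\|\phi\|$, a contradiction. Hence there are two priors on $\mathcal K$, one for each effect, whose data distributions have equal moments through degree $K$.

**Total variation.** Whiten the data by the covariance at the center of the cube, with $\beta=0$. If $\mathcal K$ is small and $K$ is large, every covariance under either prior becomes $\mathbf I+\mathbf E$ with $\|\mathbf E\|\le1/4$.

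Let $f_{\mathbf E}$ be the density of $\mathcal N(\mathbf 0,\mathbf I+\mathbf E)$ relative to the standard normal distribution. A Gaussian integral gives $\|f_{\mathbf E}\|_2^2=\det(\mathbf I-\mathbf E^2)^{-1/2}$. The Hermite coefficients of $f_{\mathbf E}$ have generating function $\exp(t^\top\mathbf Et/2)$. Its odd components therefore vanish, and its component $f_{\mathbf E}^{(2k)}$ of degree $2k$ is homogeneous of degree $k$ in $\mathbf E$. Consequently,

$$4^k\|f_{\mathbf E}^{(2k)}\|_2^2\le\|f_{2\mathbf E}\|_2^2\le(4/3)^{d/2}.$$

The two mixtures have equal Hermite components through degree $K$. Their total variation distance is therefore $O(2^{-K/2})$.

Take $K=\lceil4\log_2n\rceil$, and draw the nuisance parameters independently across nests. The two distributions of the whole tissue are then at total variation distance $O(1/n)$. By (7), the risk is at least $\{1-o(1)\}\delta/2$. This proves the theorem with $M=2r+2$. ∎
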